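# Accelerated complexity of two modified conjugate gradient methods with tuned strong Wolfe line searches for functions with a Hölder Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehamdia and Chaib proved $\liminf\|g_k\|=0$, with no rate, for their MCLS, MCHS and MCPRP conjugate gradient methods. We prove dimension-free iteration bounds for MCLS and MCPRP, without restarts and without changing their formulas. Let the objective be bounded below, possibly nonconvex, with Lipschitz gradient and Lipschitz Hessian. If the parameter of MCLS and the Wolfe constants are tuned to the accuracy $\varepsilon$, then under *every* choice of strong Wolfe steps a point with gradient norm at most $\varepsilon$ is found in $O(\varepsilon^{-11/6}\log^{2/3}(1/\varepsilon))$ iterations. With a particular strong Wolfe search, also tuned to $\varepsilon$, MCLS and MCPRP need $O(\varepsilon^{-7/4}\log^{1/2}(1/\varepsilon))$ iterations. This is the optimal first-order rate up to logarithms. The point returned is an iterate or a weighted average of iterates. We also treat Hölder and uniformly continuous Hessians.

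*2020 Mathematics Subject Classification.* Primary 90C30; Secondary 65K05, 90C60.

*Keywords.* Unconstrained optimization, Conjugate gradient method, Strong Wolfe line search, Global convergence, Worst-case complexity.

## 1. Introduction

We consider the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is continuously differentiable and possibly nonconvex. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A nonlinear conjugate gradient (CG) method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{1.2}$$

The strong Wolfe line search (SWLS), with $0<\delta<\sigma<1$, accepts any $\alpha_k>0$ such that

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.4}$$

Two classical coefficients are those of Fletcher and Reeves (FR) [8] and of Dai and Yuan [6]:

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad y_k=g_{k+1}-g_k.$$

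Their convergence theory [1, 6, 23] gives

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.5}$$

Mehamdia and Chaib [14] introduced the MCLS, MCHS and MCPRP methods. Their Theorems 3.1–3.3 establish (1.5) under the SWLS, with $\sigma<1/2$ for MCPRP, when the level set is bounded and the gradient is Lipschitz.

The quantitative question is how many iterations produce a point with $\|\nabla f\|\le\varepsilon$. The best published bounds we know for nonlinear CG on nonconvex functions are $O(\varepsilon^{-2})$, the order of steepest descent. They were obtained for restarted schemes by Chan–Renous-Legoubin and Royer [4] and by Neumaier, Kimiaei and Azmi [15]. Das Gupta et al. [7] found no worst-case advantage of classical CG methods over steepest descent. Karimi and Vavasis [11] accelerate CG on convex functions by inserting accelerated gradient steps. Xiong, Jerad and Cartis [20] leave the nonconvex analysis of nonlinear CG as future work.

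If only the gradient is Lipschitz, the order $\varepsilon^{-2}$ cannot be improved [3]. With a Lipschitz Hessian, specially designed momentum methods reach $\varepsilon^{-7/4}$; see Carmon et al. [2], Li and Lin [12], and the recent papers [10, 18]. Marumo and Takeda [13] obtained the exponent $(4+3\nu)/(2+2\nu)$ for $\nu$-Hölder Hessians. Zhou [22] proved that $7/4$ is the optimal dimension-free exponent for deterministic first-order methods when the gradient and Hessian are Lipschitz.

Our aim is to replace (1.5) by an accelerated bound for MCLS and MCPRP. The main result is Theorem 3.2. For $f$ bounded below with Lipschitz gradient, and with parameters tuned to $\varepsilon$, it gives the following iteration counts, where $\tilde O$ hides logarithms.

| Hessian | MCLS, arbitrary SWLS steps | MCLS or MCPRP, search of Lemma 3.1 |
|---|---|---|
| Lipschitz | $\tilde O(\varepsilon^{-11/6})$ | $\tilde O(\varepsilon^{-7/4})$ |
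| $\nu$-Hölder | $\tilde O(\varepsilon^{-2+\nu/(3+3\nu)})$ | $\tilde O(\varepsilon^{-2+\nu/(2+2\nu)})$ |
| uniformly continuous | $o(\varepsilon^{-2})$ | $o(\varepsilon^{-2})$ |

The bounds for arbitrary SWLS steps need no control of the steps beyond (1.3) and (1.4) with small $\delta$ and $\sigma$. In all cases the output may be an average of iterates, which is never fed back into (1.2).

We also prove a polynomial bound for MCLS, in a weaker notion of stationarity, when the gradient is only continuous and bounded (Theorem 3.3). We obtain no improvement for MCHS.

Section 2 describes the methods and their directions. Section 3 contains the convergence analysis. Section 4 applies it to conditional mode estimation, and Section 5 concludes.

## 2. Motivation and the formulas

Put

$$G_k=\|g_k\|,\quad p_k=-g_k^Td_k,\quad r_k=\frac{p_k}{G_k^2},\quad a_k=\alpha_kp_k,\quad w_k=-\frac{g_{k+1}^Td_k}{p_k}.$$

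The SWLS then reads $f_k-f_{k+1}\ge\delta a_k$ and $|w_k|\le\sigma$. The two coefficients from [14] are

$$\beta_k^{MCLS}=\frac{(1-c_k)G_{k+1}^2}{p_k+\varsigma G_{k+1}\|d_k\|},\qquad\varsigma>0,\tag{2.1}$$

$$\beta_k^{MCPRP}=\frac{(1-|w_k|)(1-c_k)}{\rho_k}\,\frac{G_{k+1}^2}{G_k^2}.\tag{2.2}$$

Here $c_k=|\chi_k|$ and $\rho_k=1-\min\{0,\mu\chi_k\}$, where $\mu\ge1$ and

$$\chi_k=\frac{(g_{k+1}^Td_k)(g_{k+1}^Tg_k)}{G_{k+1}^2G_k\|d_k\|}.$$

By the Cauchy–Schwarz inequality,

$$0\le c_k\le\min\Big\{1,\frac{|w_k|p_k}{G_{k+1}\|d_k\|}\Big\},\qquad1\le\rho_k\le1+\mu c_k.\tag{2.3}$$

Powell showed that the FR recurrence does not repair a wrong starting direction, even on a quadratic, and that it can make long runs of tiny steps [16, 17]. Formulas (2.1) and (2.2) are damped versions of that recurrence. We will show that damping of order $1/m$ per step repairs the loss of conjugacy in $O(m\log m)$ steps, while the direction still accumulates about $m$ gradients.

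Fix a real number $m\ge4$ and take

$$T=\lceil160\,m\log m\rceil,\qquad\eta=\frac1{1000T},\qquad\frac\eta2\le\delta\le\frac14.\tag{2.4}$$

For MCLS set $\varsigma=m^{-3/2}$ and $\bar w=0$, and read $\mu$ as $0$ in all estimates. For MCPRP set $\bar w=1/m$. A step is *admissible* if it satisfies (1.3) and at least one of the following conditions:

- **(a)** $|w_k-\bar w|\le\eta$;
- **(b)** $\bar w\le w_k\le1/3$ and $f_k-f_{k+1}\le a_k/3$.

Every admissible step satisfies the SWLS with $\sigma=1/3$. For MCLS, every SWLS step with $\eta/2\le\delta<\sigma\le\eta$ is admissible. Alternative (b) ensures that admissible steps also exist for $\delta=1/4$.

### 2.1. Algorithms

Divide the indices into *blocks* $\{j,\dots,j+5T-1\}$, where $j$ is a multiple of $5T$. For $k$ in such a block let

$$q_k=(1-\eta)^{-(k-j)}p_k\quad\text{(MCLS)},\qquad q_k=G_k^2\quad\text{(MCPRP)}.$$

Put $u_k=d_k/q_k$, $v_k=\|u_k\|$ and $\gamma_k=\beta_kq_k/q_{k+1}$. Then (1.2) becomes

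$$u_{k+1}=\gamma_ku_k-g_{k+1}/q_{k+1}.\tag{2.5}$$

For $i<k$ in one block define $\Lambda_{i,k}=\gamma_i\cdots\gamma_{k-1}$, $\Lambda_{k,k}=1$, and

$$W_{i,k}=\sum_{l=i+1}^k\frac{\Lambda_{l,k}}{q_l},\qquad z_{i,k}=\frac1{W_{i,k}}\sum_{l=i+1}^k\frac{\Lambda_{l,k}}{q_l}x_l.\tag{2.6}$$

**Algorithm MCLS**

*Step 1.* Choose $x_0$, $\varepsilon>0$, $m$ and $\delta$. Set $B=4/\varepsilon$ and $k=0$.

*Step 2.* If $G_k\le\varepsilon$, return $x_k$.

*Step 3.* Compute $d_k$ from (1.2) and (2.1).

*Step 4.* If $k$ begins a block, set $i=k$. Otherwise, if $v_k-\Lambda_{i,k}v_i\ge B$, call $[i,k]$ a *completed cycle* and evaluate $\nabla f(z_{i,k})$. In that case return $z_{i,k}$ if $\|\nabla f(z_{i,k})\|\le\varepsilon$, and set $i=k$ if not.

*Step 5.* Take any admissible $\alpha_k$, compute $x_{k+1}$, increase $k$ by one and go to Step 2.

**Algorithm MCPRP** is the same, with (2.2) in Step 3.

Step 4 is only a stopping test. It needs one extra stored vector and at most one extra gradient per iteration. The *length* of a cycle $[i,k]$ is $\sum_{l=i}^{k-1}\|x_{l+1}-x_l\|$.

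### 2.2. The descent direction

The lower bound $r_k\ge1-\sigma$ in the next statement is [14, Theorem 2.1].

**Theorem 2.1.** Under the SWLS with any $\sigma<1$, MCLS satisfies $|r_k-1|\le\sigma$ and $\|d_k\|\le(1+1/\varsigma)G_k$, and MCPRP satisfies $2/3\le r_k\le4/3$. With admissible steps, $1-\eta\le r_k\le4/3$ for MCLS and $1\le r_k\le4/3$ for MCPRP.

**Proof.** We have $r_0=1$ and $p_{k+1}=G_{k+1}^2+\beta_kw_kp_k$. If $p_k>0$, this gives

$$r_{k+1}=1+\lambda_kw_k\quad\text{(MCLS)},\qquad r_{k+1}=1+\gamma_kw_kr_k\quad\text{(MCPRP)},\tag{2.7}$$

where

$$\lambda_k=\frac{1-c_k}{1+\varsigma G_{k+1}\|d_k\|/p_k}\in[0,1].$$

For MCPRP, $0\le\gamma_k\le1-|w_k|$, so $|\gamma_kw_k|\le1/4$. The bounds on $r_k$ follow by induction, using $\bar w-\eta\le w_k\le1/3$ for admissible steps. Finally, (2.1) gives $\beta_k\|d_k\|\le G_{k+1}/\varsigma$. □

Squaring $d_{k+1}+g_{k+1}=\beta_kd_k$ gives the standard identity

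$$\|d_{k+1}\|^2=\beta_k^2\|d_k\|^2+(2r_{k+1}-1)G_{k+1}^2.\tag{2.8}$$

**Lemma 2.1.** Suppose the steps are admissible. Then any two of $G_k^2,p_k,q_k$ have ratio at most $3/2$. If $G_0,\dots,G_k>\varepsilon$, then $\varepsilon v_k\le m^2$. If $k$ and $k+1$ lie in one block, then $0\le\gamma_k\le1$ and

$$\frac3{4G_{k+1}^2}\le v_{k+1}^2-\gamma_k^2v_k^2\le\frac2{q_{k+1}},\tag{2.9}$$

$$\gamma_k^2v_k/v_{k+1}\le e^{-1/(4m)}.\tag{2.10}$$

**Proof.** For MCLS we have $1\le q_k/p_k\le200/199$. The claim on ratios therefore follows, for both methods, from Theorem 2.1.

By (2.8), the middle term of (2.9) equals $(2r_{k+1}-1)G_{k+1}^2/q_{k+1}^2$. For MCPRP, (2.9) follows from $1\le2r_{k+1}-1\le5/3$. For MCLS it follows from the bounds on $q_{k+1}/p_{k+1}$ and from $15r^2/16\le2r-1\le2r$ on $[1-\eta,4/3]$. In particular $\gamma_kv_k\le v_{k+1}$.

For MCPRP, $\gamma_k\le1-w_k\le1-1/(2m)$ for all $k$. This proves (2.10), and (2.5) gives $v_k\le2m/\varepsilon$ by induction.

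For MCLS, $\varepsilon v_k\le\frac32(1+m^{3/2})\le m^2$. Put $t_k=G_{k+1}v_k$. Since $q_k\ge p_k$,

$$\gamma_k=\frac{(1-\eta)\lambda_k}{r_{k+1}}\le\lambda_k\le\frac1{1+m^{-3/2}t_k}.$$

If $t_k\ge\sqrt m$, then $\gamma_k\le(1+1/m)^{-1}$. Otherwise (2.9) and $\gamma_k\le1$ give $\gamma_kv_k/v_{k+1}\le(1+3/(4m))^{-1/2}$. Both cases yield (2.10), because $\log(1+x)\ge2x/3$ on $[0,1/2]$. □

## 3. Convergence analysis

Let $S=\{x:f(x)\le f(x_0)\}$. This set need not be bounded.

**Assumption 3.1.** $f\in C^1(\mathbb R^n)$ and $\Delta=f(x_0)-\inf f<\infty$.

**Assumption 3.2.** $\nabla f$ is $L$-Lipschitz on an open convex set $\mathcal N\supset S$.

**Assumption 3.3** (with radius $R>0$). For every $x\in S$ there is a symmetric matrix $H$ with $\|H\|\le L$ such that

$$\|\nabla f(y)-\nabla f(z)-H(y-z)\|\le\frac\varepsilon R\|y-z\|\tag{3.1}$$

for all $y,z\in\mathcal N$ within distance $R$ of $x$.

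Under Assumption 3.2, Assumption 3.3 always holds with $R=\varepsilon/L$ and $H=0$. If $\nabla^2f$ has modulus of continuity $\varpi$ on $\mathcal N$, it holds with $H=\nabla^2f(x)$ whenever $R\varpi(R)\le\varepsilon$.

Under Assumption 3.2 we have $(1-w_k)p_k=d_k^Ty_k\le L\alpha_k\|d_k\|^2$, so

$$a_k\ge\frac{(1-w_k)p_k^2}{L\|d_k\|^2}.\tag{3.2}$$

We first record what the classical arguments of [1, 23] give without any tuning. This elementary statement contains Theorems 3.1 and 3.3 of [14].

**Theorem 3.1.** Let Assumptions 3.1 and 3.2 hold, and let (1.2) generate an infinite sequence under the SWLS with any $0<\delta<\sigma<1$. For MCLS with any $\varsigma>0$,

$$\sum_kG_k^2\le\frac{(1+1/\varsigma)^2L\Delta}{\delta(1-\sigma)^3},$$

so $G_k\to0$. For MCPRP, (1.5) holds.

**Proof.** By (1.3) and (3.2), $\sum p_k^2/\|d_k\|^2\le L\Delta/(\delta(1-\sigma))$. The claim for MCLS follows from Theorem 2.1.

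For MCPRP, (2.8) gives $v_{k+1}^2\le v_k^2+2/G_{k+1}^2$. If $\inf G_k>0$, then $v_k^2=O(k+1)$. Hence $p_k^2/\|d_k\|^2\ge4/(9v_k^2)$ is not summable, a contradiction. □

From now on the parameters are those of Section 2. The next lemma shows that admissible steps are cheap to find.

**Lemma 3.1.** Let Assumptions 3.1 and 3.2 hold and let $\delta=1/4$. Start from the trial step $p_k/(L_0\|d_k\|^2)$, for any $L_0>0$. Then doubling and bisection find an admissible step with

$$O\big(\log m+\log(2+L\Delta/\varepsilon^2)+|\log(L/L_0)|\big)$$

evaluations of $f$ and $\nabla f$.

**Proof.** Put $\Phi(\alpha)=(f_k-f(x_k+\alpha d_k))/p_k$, $w(\alpha)=\Phi'(\alpha)$ and $\alpha_*=p_k/(L\|d_k\|^2)$. Call $\alpha$ *long* if $\Phi(\alpha)<\alpha/4$ or $w(\alpha)<\bar w-\eta$. Call it *short* if it is zero, or is neither long nor admissible. A short point has $\Phi(\alpha)\ge\alpha/4$ and $w(\alpha)>\bar w+\eta$.

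Double the trial step while it is short, and then bisect between a short point $\alpha_-$ and a long point $\alpha_+$. Stop at the first admissible trial. The doubling ends because every $\alpha>4\Delta/p_k$ is long.

Suppose that $\alpha_+-\alpha_-\le\eta\alpha_*$. While the ray stays in $\mathcal N$, the function $w$ is $1/\alpha_*$-Lipschitz. Moving from $\alpha_-$ towards $\alpha_+$, we therefore have $w>\bar w\ge0$. Thus $f$ decreases and the ray stays in $S\subset\mathcal N$, so $w>\bar w$ on the whole bracket.

It follows that $\Phi(\alpha_+)<\alpha_+/4$, and hence $w<1/4$ somewhere in the bracket. This gives $w(\alpha_-)\le1/3$. Since $w(0)=1$, we get $\alpha_-\ge2\alpha_*/3$, and so

$$\Phi(\alpha_-)\le\Phi(\alpha_+)<\alpha_+/4\le\alpha_-/3.$$

Then $\alpha_-$ is admissible by (b), a contradiction.

The search therefore ends before the width falls to $\eta\alpha_*$. The count follows from $4\Delta/(p_k\alpha_*)\le9m^4L\Delta/\varepsilon^2$, which holds by Lemma 2.1. □

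Passing from an averaged gradient to the gradient at an averaged point is a known device [5, 12, 13]. Reading a CG direction as an average of gradients goes back to Wolfe [19].

**Lemma 3.2.** For a completed cycle $[i,k]$, the average $\bar g$ of $g_{i+1},\dots,g_k$ with the weights of (2.6) satisfies $\|\bar g\|\le\varepsilon/2$. If Assumptions 3.2 and 3.3 hold and the cycle has length at most $R/2$, then $\|\nabla f(z_{i,k})\|\le\varepsilon$.

**Proof.** By (2.5), $W_{i,k}\bar g=\Lambda_{i,k}u_i-u_k$. By (2.9) and $\Lambda_{l,k}\le1$, we have $v_k^2-\Lambda_{i,k}^2v_i^2\le2W_{i,k}$. Hence

$$\|\bar g\|\le\frac{2(v_k+\Lambda_{i,k}v_i)}{v_k^2-\Lambda_{i,k}^2v_i^2}\le\frac2B=\frac\varepsilon2.$$

For the second claim, apply (3.1) at $x_i$ to the pairs $x_l,z_{i,k}$ and average. The terms containing $H$ cancel and $\|x_l-z_{i,k}\|\le R/2$. Thus $\|\bar g-\nabla f(z_{i,k})\|\le\varepsilon/2$. □

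Let $c_*=10^{-7}$. Choose $m_0=m_0(\mu)\ge2000$ such that every $m\ge m_0$ satisfies

$$36(1+\mu)^2\le m,\qquad4000T\le m^2,\qquad T^2\le m^3.\tag{3.3}$$

Call a block *slow* if all its $5T$ steps are performed and the following hold:

- every cycle completed in it has length greater than $R/2$;
- $\sum a_k\le c_*\varepsilon R$ over the block;
- $\varepsilon v_k\ge m^{-2}$ throughout the block.

In the next two lemmas we renumber a slow block as $0,\dots,5T-1$ and put $I=\{T,\dots,5T-1\}$. The first lemma does not use Assumptions 3.2 and 3.3.

**Lemma 3.3.** Let $m\ge m_0$. In a slow block,

$$\Lambda_{i,k}\le m^{-18}\quad\text{if }k-i\ge T,\tag{3.4}$$

$$v_k\le V:=20/\varepsilon\quad\text{for }k\in I.\tag{3.5}$$

If, in addition, every step with index in $I$ satisfies (a), then

$$\bar G^2:=\frac1T\sum_{k=3T+1}^{4T}G_k^2>\frac{m\varepsilon^2}{6400}.\tag{3.6}$$

**Proof.** For $k-i\ge T$, multiplying the inequalities (2.10) gives

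$$\Lambda_{i,k}^2\le(v_k/v_i)e^{-(k-i)/(4m)}\le m^4m^{-40}.$$

This is (3.4).

Let a cycle begin at $i$. Before it is completed, $v_l<\Lambda_{i,l}v_i+B\le v_i+B$. Also $v_{l+1}\le\gamma_lv_l+3/(2\varepsilon)$ by (2.5). Hence, up to and including the last index of the cycle,

$$v_l\le\Lambda_{i,l}v_i+2B.\tag{3.7}$$

Since $\|x_{l+1}-x_l\|\le\frac32a_lv_l$, the steps of a completed cycle satisfy $\sum a_l>R/(3(v_i+B))$.

Fix $k$, and let $0=i_0<\dots<i_s\le k$ be all the starting indices of cycles up to $k$. Summing over the completed cycles gives

$$\sum_{h<s}\frac B{v_{i_h}+B}\le12c_*.$$

In particular $v_{i_h}\ge B$ for $h<s$, and $\sum_{h<s}2B/v_{i_h}\le1/2$. By (3.7),

$$(1-2B/v_{i_h})v_{i_h}\le\Lambda_{i_{h-1},i_h}v_{i_{h-1}},\qquad1\le h<s.$$

If $s\ge1$, these inequalities yield $v_{i_{s-1}}\le2\Lambda_{0,i_{s-1}}v_0$. Applying (3.7) twice more, or once if $s=0$, we obtain $v_k\le2\Lambda_{0,k}v_0+4B$. Now (3.4) and $v_0\le m^2/\varepsilon$ give (3.5).

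Suppose (a) holds on $I$, and put $t_k=G_{k+1}v_k$. Then $|w_k|\le2/m$, and $c_k\le3/(mt_k)$ by (2.3). The formulas for $\gamma_k$ give

$$1-\gamma_k\le2\eta+c_k+\tfrac32\varsigma t_k\quad\text{(MCLS)},\qquad1-\gamma_k\le w_k+(1+\mu)c_k\quad\text{(MCPRP)}.$$

In both cases

$$1-\gamma_k\le\frac2m+\frac{2t_k}{m^{3/2}}+\frac{3(1+\mu)}{mt_k}.$$

By (3.3),

$$\frac{6(1+\mu)v_k}{mG_{k+1}}\le\frac1{4G_{k+1}^2}+\frac{v_k^2}m.$$

Combining these with (2.9), (3.5) and $1-\gamma_k^2\le2(1-\gamma_k)$, we get

$$v_{k+1}^2-v_k^2\ge\frac1{2G_{k+1}^2}-\frac{5V^2}m-\frac{4V^3G_{k+1}}{m^{3/2}}.$$

Sum over $3T\le k<4T$. The left side is at most $V^2$, while $\sum G_{k+1}^{-2}\ge T/\bar G^2$ and $\sum G_{k+1}\le T\bar G$. With $\zeta=V\bar G/\sqrt m$ and $T\ge m$, this gives $1/(2\zeta^2)\le6+4\zeta$. Hence $\zeta>1/4$, which is (3.6). □

The following lemma is the central step. It shows that the method recovers steps of size $1/L$, whatever direction it had on entering a slow block.

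**Lemma 3.4.** Let Assumptions 3.1–3.3 hold and let $m\ge m_0$. In a slow block, every step with index $k\in I$ satisfies (a) and $f_k-f_{k+1}>a_k/3$. Moreover,

$$\alpha_k\ge\frac1{28L}\qquad\text{for }3T\le k<5T.$$

**Proof.** *(i) One quadratic model.* By (3.5), the steps with index in $I$ have total length at most $30c_*R$. So (3.1), with the matrix $H$ belonging to $x_T$, applies along all of them. Put $\kappa=\varepsilon/R$ and write

$$y_k=\alpha_k(Hd_k+e_k),\qquad\|e_k\|\le\kappa\|d_k\|,\qquad\theta_k=\frac{\kappa\alpha_k\|d_k\|^2}{q_k}.$$

Since $\theta_k\le\frac32\kappa a_kV^2$, we have $\sum_{k\in I}\theta_k\le600c_*\le1/200$.

Let $s=\alpha_kd_k$. The map $t\mapsto\nabla f(x_k+ts)-tHs$ is $\kappa\|s\|$-Lipschitz on $[0,1]$. The trapezoidal rule therefore gives

$$\big|f_{k+1}-f_k-\tfrac12(g_k+g_{k+1})^Ts\big|\le\tfrac12\kappa\|s\|^2\le\tfrac34\theta_ka_k.$$

Since $w_k\ge-\eta$, it follows that

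$$f_k-f_{k+1}\ge\tfrac12\big(1+w_k-\tfrac32\theta_k\big)a_k>a_k/3.$$

Thus (b) fails and (a) holds. In particular,

$$d_k^THd_k\ge\frac{(1-w_k)p_k-\theta_kq_k}{\alpha_k}\ge\frac{q_k}{2\alpha_k}.\tag{3.8}$$

*(ii) The line search errors.* If $k-1,k\in I$, we claim that

$$G_k^2-(1-w_k)p_k\le b_kq_k,\qquad\beta_k(1-w_k)p_k-G_{k+1}^2\le\eta\beta_kp_k,\tag{3.9}$$

where $b_k=3\eta+(1-\gamma_{k-1})/8$.

For MCLS, use $r_k(1-w_k)\ge(1-\eta)^2$ and $\beta_kp_k\le G_{k+1}^2$.

For MCPRP, (2.7) and (a) give

$$1+\gamma_{k-1}w_{k-1}\le r_k\le1+\tfrac43w_{k-1}\le1+2w_k.$$

The lower bound and (3.3) yield

$$1-r_k(1-w_k)\le(w_k-w_{k-1})+(1-\gamma_{k-1})w_{k-1}+4/m^2\le b_k.$$

The upper bound yields $\beta_k(1-w_k)p_k\le(1-w_k)^2(1+2w_k)G_{k+1}^2\le G_{k+1}^2$. This proves (3.9).

*(iii) The defect of conjugacy.* For $k-1,k\in I$ define

$$J_k=\frac{\beta_{k-1}d_{k-1}^THd_k}{q_k},\qquad Y_k=2L+2J_k.$$

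Substitute $g_k=\beta_{k-1}d_{k-1}-d_k$ into $g_k^THg_k\le2Lq_k$ and use (3.8). This gives

$$\frac1{2\alpha_k}+\frac{\beta_{k-1}^2q_{k-1}}{2\alpha_{k-1}q_k}\le Y_k.\tag{3.10}$$

So $Y_k>0$, and it suffices to prove $Y_k\le14L$ for $3T\le k<5T$.

Let $k-1,k,k+1\in I$. From (1.2) and $d_k^Ty_k=(1-w_k)p_k$,

$$g_k^Ty_k=\alpha_k\big(q_kJ_k+\beta_{k-1}d_{k-1}^Te_k\big)-(1-w_k)p_k,$$

$$g_{k+1}^Ty_k=\beta_k(1-w_k)p_k-\alpha_kd_{k+1}^T(Hd_k+e_k).$$

The left sides add up to $G_{k+1}^2-G_k^2$. Therefore

$$\begin{aligned}\alpha_kd_{k+1}^THd_k={}&\alpha_kq_kJ_k+\big[G_k^2-(1-w_k)p_k\big]+\big[\beta_k(1-w_k)p_k-G_{k+1}^2\big]\\&+\alpha_k(\beta_{k-1}d_{k-1}-d_{k+1})^Te_k.\end{aligned}$$

Multiply by $\beta_k/(\alpha_kq_{k+1})=\gamma_k/(\alpha_kq_k)$. By (2.9), $\beta_l\|d_l\|\le\|d_{l+1}\|$ for $l=k-1,k$. The symmetry of $H$ and (3.9) then give

$$J_{k+1}\le\gamma_kJ_k+\frac{\gamma_k(b_k+\theta_k)}{\alpha_k}+\frac{\eta\beta_k^2p_k}{\alpha_kq_{k+1}}+\frac{\theta_{k+1}}{\alpha_{k+1}}.$$

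By (3.10), the last three terms are at most $2\gamma_k(b_k+\theta_k)Y_k$, $3\eta Y_{k+1}$ and $2\theta_{k+1}Y_{k+1}$, respectively. Hence

$$(1-6\eta-4\theta_{k+1})Y_{k+1}\le2(1-\gamma_k)L+\gamma_k(1+4b_k+4\theta_k)Y_k.\tag{3.11}$$

*(iv) Decay of the defect.* Put

$$Z_k=\frac{3-\gamma_{k-1}}2Y_k,\qquad E_k=\frac{1+12\eta+4\theta_k}{1-6\eta-4\theta_{k+1}}.$$

Then $(1+4b_k+4\theta_k)Y_k\le(1+12\eta+4\theta_k)Z_k$. For $\gamma\in[0,1]$ we have

$$\frac{\gamma(3-\gamma)}2\le\sqrt\gamma,\qquad(1-\gamma)(3-\gamma)\le6(1-\sqrt\gamma).$$

So (3.11) implies

$$Z_{k+1}\le E_k\big[6L(1-\sqrt{\gamma_k})+\sqrt{\gamma_k}\,Z_k\big].$$

Each $E_k$ is at least $1$. Since $5T\eta=1/200$ and $\sum\theta_k\le1/200$, their product is at most $e^{0.08}/0.95<2$. By induction,

$$Y_k\le Z_k\le2\big(6L+\Lambda_{l,k}^{1/2}Z_l\big),\qquad T<l\le k<5T.\tag{3.12}$$

It remains to choose $l$. By (2.5) and (3.4),

$$\frac{m^{-2}}\varepsilon\le v_{2T}\le\frac{m^{-16}}\varepsilon+\sum_{l=T+1}^{2T}\frac3{2G_l}.$$

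So some $l\in\{T+1,\dots,2T\}$ has $G_l\le3Tm^2\varepsilon\le m^4\varepsilon$. For this index, $|J_l|\le Lq_lv_l^2\le600m^8L$, and hence $Z_l\le m^9L$. For $k\ge3T$, (3.4) gives $\Lambda_{l,k}^{1/2}\le m^{-9}$. Then (3.12) yields $Y_k\le14L$. □

We can now prove the main result.

**Theorem 3.2.** Let Assumptions 3.1–3.3 hold, let $m\ge4$, and let $\delta$ satisfy (2.4). For every choice of admissible steps, Algorithms MCLS and MCPRP return a point $z$ with $\|\nabla f(z)\|\le\varepsilon$ after

$$N\le C\left(m\log m+\frac{\Delta\,m\log m}{\delta\varepsilon R}+\frac{L\Delta}{m\varepsilon^2}\right)\tag{3.13}$$

iterations. The constant $C$ is absolute for MCLS and depends only on $\mu$ for MCPRP.

**Proof.** By (3.2) and Lemma 2.1, every step satisfies

$$a_k\ge\frac1{4Lv_k^2}\ge\frac{\varepsilon^2}{4Lm^4}.\tag{3.14}$$

If $m<m_0$, then $\delta$ is bounded below in terms of $m_0$, and (3.13) follows from (1.3) and (3.14).

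Let $m\ge m_0$. We claim that each fully performed block decreases $f$ by more than

$$D=c_*\min\{\delta\varepsilon R,\;Tm\varepsilon^2/L\}.$$

Suppose some such block does not. The algorithm did not stop in it, so by Lemma 3.2 its completed cycles have length greater than $R/2$. By (1.3), $\sum a_k\le D/\delta\le c_*\varepsilon R$. By (2.4) and (3.3),

$$a_k\le D/\delta\le2000c_*T^2m\varepsilon^2/L\le m^4\varepsilon^2/(4L).$$

Hence (3.14) gives $\varepsilon v_k\ge m^{-2}$, and the block is slow.

Renumber it as before. Lemma 3.4 shows that (a) holds on $I$ and that

$$f_k-f_{k+1}>\frac{\alpha_kp_k}3\ge\frac{G_k^2}{126L},\qquad3T\le k<5T.$$

By (3.6), the block decreases $f$ by more than $Tm\varepsilon^2/(806400L)>D$. This contradiction proves the claim.

Therefore $N\le5T(1+\Delta/D)$, which gives (3.13). □

**Corollary 3.1.** Let Assumptions 3.1–3.3 hold with $Q=LR/\varepsilon\ge3$.

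**(i)** Take $m=\max\{4,(Q/\log^2Q)^{1/3}\}$. Run MCLS with arbitrary SWLS steps, where $\eta/2\le\delta<\sigma\le\eta$. Then

$$N=O\Big(\frac{L\Delta}{\varepsilon^2}\Big(\frac{\log^2Q}Q\Big)^{1/3}+(Q\log Q)^{1/3}\Big).$$

**(ii)** Take $m=\max\{4,(Q/\log Q)^{1/2}\}$ and $\delta=1/4$. Run MCLS, or MCPRP with fixed $\mu$, using admissible steps such as those of Lemma 3.1. Then

$$N=O\Big(\frac{L\Delta}{\varepsilon^2}\Big(\frac{\log Q}Q\Big)^{1/2}+(Q\log Q)^{1/2}\Big).$$

**Proof.** Substitute in (3.13), using $\varepsilon R=Q\varepsilon^2/L$. In case (i), $1/\delta=O(m\log m)$. □

Suppose that $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu$ on $\mathcal N$, where $0<\nu\le1$. We may take $R=(\varepsilon/M)^{1/(1+\nu)}$, so that

$$Q=LM^{-1/(1+\nu)}\varepsilon^{-\nu/(1+\nu)}.$$

This gives the first two rows of the table in Section 1. For $\nu=1$, the leading terms in (i) and (ii) are

$$\Delta L^{2/3}M^{1/6}\varepsilon^{-11/6}\log^{2/3}Q\qquad\text{and}\qquad\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}\log^{1/2}Q.$$

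By Lemma 3.1, case (ii) uses $\tilde O(\varepsilon^{-7/4})$ evaluations in total. This matches the lower bound of [22] up to logarithms. If $L$ and $M$ are unknown, choosing $m$ as though $L=M=1$ preserves the orders in $\varepsilon$.

If $\nabla^2f$ is only uniformly continuous on $\mathcal N$, the condition $R\varpi(R)\le\varepsilon$ reads $\varpi(Q\varepsilon/L)\le L/Q$. For each fixed $Q$ this holds for all small $\varepsilon$. So we can let $Q\to\infty$ as $\varepsilon\to0$, keeping $Q\le1/\varepsilon$, and both bounds become $o(\varepsilon^{-2})$. This covers every $C^2$ function with a bounded level set.

Finally, Lemma 3.3 gives a bound that involves no Lipschitz constant or modulus of continuity for the gradient.

**Theorem 3.3.** Let Assumption 3.1 hold and let $\|\nabla f\|\le\Gamma$ on $S$. Given $\varepsilon,R>0$, take $m=\max\{m_0,6400\Gamma^2/\varepsilon^2\}$. Run MCLS with arbitrary SWLS steps, where $\eta/2\le\delta<\sigma\le\eta$. Within

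$$O\Big(m\log m+\frac{\Delta\,m^2\log^2m}{\varepsilon R}\Big)$$

iterations, the algorithm stops or completes a cycle of length at most $R/2$. In either case it has found points in a ball of radius $R$ whose gradients have a convex combination of norm at most $\varepsilon$.

**Proof.** Consider a fully performed block containing no such cycle. In it,

$$\varepsilon v_k\ge\frac{\varepsilon p_k}{G_kq_k}\ge\frac{2\varepsilon}{3\Gamma}\ge m^{-2},$$

and every step satisfies (a). If the block were slow, (3.6) would give $\bar G>\Gamma$. Hence $\sum a_k>c_*\varepsilon R$, and the block decreases $f$ by more than $c_*\delta\varepsilon R$. This bounds the number of such blocks. The last assertion follows from Lemma 3.2. □

This is approximate stationarity in the sense of Goldstein [9], reached in $\tilde O(R^{-1}\varepsilon^{-5})$ iterations for $R\le1$. The specialized randomized method of [21] has the better order $R^{-1}\varepsilon^{-3}$. The point of Theorem 3.3 is that it applies to an unrestarted CG method with arbitrary SWLS steps.

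## 4. Application in conditional mode regression

In [14, Section 5], the conditional mode is estimated by maximizing a kernel estimate of the conditional density. Suppose the kernel in the response variable is Gaussian. After rescaling by the bandwidth and dropping a constant factor, the task is to minimize

$$f(y)=-\sum_i\pi_i\exp\big(-\tfrac12\|y-\xi_i\|^2\big),\qquad\pi_i\ge0,\quad\sum_i\pi_i=1,$$

where the $\xi_i$ are the rescaled responses.

Each exponential has Hessian of norm at most $1$. Its third derivative has norm at most $\sup_{r\ge0}(3r+r^3)e^{-r^2/2}\le3$. Thus $\Delta\le1$, $L=1$ and $M=3$. Corollary 3.1 gives an $\varepsilon$-stationary point of this $f$ in $\tilde O(\varepsilon^{-11/6})$ iterations in case (i) and $\tilde O(\varepsilon^{-7/4})$ in case (ii). These counts do not depend on the dimension or the sample size. The compactly supported response kernel used in [14] is not $C^1$ and is not covered.

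## 5. Conclusion

The damping already present in MCLS and MCPRP can do the work of restarts. For objectives bounded below with Lipschitz gradient and Hessian, suitably tuned MCLS improves on the order $\varepsilon^{-2}$ for every sequence of strong Wolfe steps. With a bisection search, both methods attain the optimal exponent $7/4$ up to logarithms.

The constants are large and have not been optimized, and we make no claim about numerical performance. We do not know whether the exponent $11/6$ is sharp for arbitrary strong Wolfe steps, or whether the logarithms can be removed.
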